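# Nested Rotary Partitions: Workload-Balanced Coverage with Convex Subregions and Fixed Neighbors for Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotary coverage control balances workloads over a communication ring that is fixed in advance, but its coverage cost does not tend to zero as agents are added. This paper determines when fixed neighbors are compatible with subregions of optimal size. For $N$ agents in dimension $d\ge2$, we construct one graph of degree at most $14d$, planar when $d=2$. Every density on a box can be divided into any prescribed workloads by $N$ boxes whose contact graph is exactly this graph. For every $0<r<d$, the mean $r$-th power of their diameters is $O(N^{-r/d})$, uniformly in the density. Under equal workloads, the coverage cost with exponent $r$ therefore has optimal order. The range $r<d$ is sharp for the diameter bound: at $r=d$, every fixed graph with convex subregions or bounded degree loses a factor of order at least $(\log N)^{1-1/d}$ for some density. For the planar quadratic cost and a bounded density ratio, we obtain $O(N^{-1}\log N)$ with exact balance, and $O(N^{-1})$ when workloads may exceed their mean by a fixed factor $1+\varepsilon$. For continuous positive densities, a feedback law with finitely many switches reaches balance exponentially and keeps the graph and the diameter bound at all times.

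## I. Introduction

Coverage control assigns each agent a subregion and a position from which to serve it [1]. When the event density is unknown at deployment, one wants equal workloads, small convex subregions, and a communication network that need not be rebuilt once the density is revealed.

Existing methods meet these requirements only in part. Equitable power diagrams [2], [3] give equal workloads and convex subregions, but their neighbor relation changes with the density. Equal-weight quantization attains the rate $N^{-1/d}$ for exponents $r<d$ and every compactly supported measure [4], with no control of adjacency. The rotary partition of Zhai and Li [5] takes the opposite approach. Its subregions are sectors, so the neighbors form the same ring for every density. However, sectors become thinner without becoming shorter, and the cost stays bounded away from zero. This raises the question of whether poor coverage is the price of the ring, or of fixing the neighbors at all.

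The closest earlier results come from graph drawing. Eppstein, Mumford, Speckmann and Verbeek [6] characterized the rectangular layouts that realize all area assignments without changing contacts. Felsner [7] treated prescribed masses for general densities, and Evans et al. [8] realized arbitrary areas on a grid of convex quadrilaterals. These works do not give an optimal-order bound on cell diameters. We borrow two known ideas. The first is that a pinwheel of four rectangles can be reversed without changing its contacts, which is the flip operation on rectangular duals [6], [9]. The second is to cut a box across its longest side, as in $k$-d trees [10]. Our observation is that a pinwheel inserted before each cut allows the direction of the cut to be chosen after the graph has been fixed.

The contributions are as follows.

1. One bounded-degree graph supports convex partitions of a box for all densities and all workload shares, with diameters of optimal order for every exponent $r<d$ (Theorem 1).
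2. For continuous positive densities, a feedback law using only links of this graph balances the workloads (Theorem 2).
3. No fixed graph with convex subregions or bounded degree extends the diameter bound to $r=d$, and regular lattices already fail for every $r>1$ (Theorem 3 and Corollary 3).

Section II formulates the problem. Section III presents the partition, the controller and the lower bounds. Section IV gives an example, and Section V concludes.

## II. Problem Formulation

A *box* is a closed axis-parallel box in $\mathbb R^d$, $d\ge2$, with nonempty interior. The coverage region $\Omega$ is a box with longest side $D$. A *density* is an integrable function $\rho\ge0$ with $\int_\Omega\rho=1$. Throughout, $N\ge2$ and $r>0$. The constants $c,C>0$ depend only on $d$ and $r$ unless stated otherwise.

A *partition* consists of closed sets $\Omega_1,\dots,\Omega_N$ that cover $\Omega$ and whose pairwise intersections have volume zero. Write
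$$m_i=\int_{\Omega_i}\rho(\mathbf q)\,d\mathbf q,\qquad \delta_i=\operatorname{diam}\Omega_i .$$
The *contact graph* joins $i\ne j$ when $\Omega_i\cap\Omega_j\ne\emptyset$. For agent positions $\mathbf p_i$, define the coverage cost and the range index by
$$J_r=\sum_{i=1}^N\int_{\Omega_i}\|\mathbf p_i-\mathbf q\|^r\rho(\mathbf q)\,d\mathbf q,\qquad R_r=\frac1N\sum_{i=1}^N\delta_i^r .$$
If each agent lies in its subregion, then $\delta_i$ bounds its sensing range and $\delta_i+\delta_j$ bounds the length of the link $ij$. If also $m_i=1/N$ for all $i$, then $J_r\le R_r$.

Two elementary bounds serve as benchmarks. First, every configuration satisfies
$$J_r\ge c(\rho)\,N^{-r/d}.\tag{1}$$
Indeed, choose $v>0$ such that sets of volume at most $v$ carry workload at most $1/2$. At least half of the workload then lies outside the cubes of side $(v/N)^{1/d}$ centered at the agents.

Second, consider planar sectors with a common reference point $\mathbf o$, and suppose $\rho\ge\underline\rho>0$. If $\Omega$ contains a disk of radius $3a$, it contains a disk of radius $a$ whose center is at distance $L\ge2a$ from $\mathbf o$. The rays that cut this disk in a chord of length at least $a$ fill an angle of at least $a/L$. Almost every ray is served by one agent, so half of each such chord is at distance at least $a/4$ from its agent. Integration in polar coordinates gives
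$$J_r\ge\tfrac14\underline\rho\,a^2(a/4)^r\qquad\text{for every }N.$$

The problem is to choose a graph $\mathcal G_N$ *before* the density is known, so that every density has a convex equal-workload partition with contact graph $\mathcal G_N$ and $R_r=O(N^{-r/d})$.

Other bounded regions can be enclosed in a box, with $\rho$ extended by zero. Intersecting the subregions with the region preserves the workloads, cannot increase diameters, and can only delete contacts. It preserves convexity when the region is convex.

## III. Main Result

### A. Nested Rotary Partition

A *chamber* is a box whose $2d$ facets carry the labels $(k,\pm)$, $1\le k\le d$, with $(k,+)$ opposite to $(k,-)$. The axis normal to these two facets is called *lane* $k$. A chamber $B$ can be subdivided by three kinds of steps. The resulting boxes are the *parts* of the step, and all walls are placed so that the parts have nonempty interior.

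**Rotary step on lanes $1$ and $k$.** Let $F_0,F_1,F_2,F_3$ be the facets labeled $(1,+),(k,+),(1,-),(k,-)$, with indices modulo 4. Place a wall $H_a$ parallel to $F_a$ at distance $t_a>0$ from it. The four walls enclose an inner box $B'$. The rest of $B$ is divided into four *arms* $A_0,\dots,A_3$ in one of two modes, illustrated in Section IV.

- *Forward:* $A_a$ lies between $F_a$ and $H_a$, and runs from $H_{a-1}$ to $F_{a+1}$.
- *Backward:* $A_a$ lies between $F_{a+1}$ and $H_{a+1}$, and runs from $F_a$ to $H_{a+2}$.

All five parts have the full extent of $B$ in the other $d-2$ directions. Each arm is given to one agent. The box $B'$ becomes a chamber: its facet on $A_a$ takes the label of $F_a$, and its other facets inherit their labels. Thus the forward mode preserves all lanes, while the backward mode exchanges the axes of lanes $1$ and $k$.

**Splitting step.** Two walls normal to lane 1 divide $B$ into a chamber, a slab and a second chamber. The slab is given to one agent. Both new chambers are labeled like $B$.

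**Final step.** Walls normal to lane 1 divide $B$ into slabs, one for each agent assigned to $B$, ordered from $(1,-)$ to $(1,+)$.

Start with the chamber $\Omega$ and all $N$ agents. A chamber with $n\le4d-2$ agents undergoes a final step. A chamber with $n\ge4d-1$ agents undergoes a *module*, which consists of rotary steps on lanes $(1,2),(1,3),\dots,(1,d)$ followed by a splitting step. A module places $4d-3$ agents. The others are divided as evenly as possible between the two new chambers, with the smaller number on the side $(1,-)$. The procedure is then repeated in both. Agents are numbered in a fixed order of this recursion.

The chambers at which a module or a final step starts are called *nodes*. They form a binary tree. A node of depth $j$ contains at most $2^{-j}N$ agents, so $j\le\log_2N$. The agents placed by a node form its *group*, which has at most $4d-2$ members.

A module can make its splitting step normal to any desired axis, called its *cut axis*. If that axis is lane 1, all rotary steps are taken forward. If it is lane $k\ne1$, only the step on lanes $(1,k)$ is taken backward. A *layout* is a choice of all cut axes and wall positions. It is *well cut* if, at every node with a module, the side along the cut axis is at least half the longest side.

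**Lemma 1.** *All layouts have the same contact graph $\mathcal G_N$. Its degree is at most $14d$, and it is planar if $d=2$.*

*Proof.* We show by induction that every chamber $B$ has the following property.

> Each facet of $B$ either lies in $\partial\Omega$ or has an *outer agent*, whose subregion meets $B$ exactly in that facet. No other subregion outside $B$ meets $B$. The outer agent of each label is the same in all layouts.

This holds for $\Omega$. In a rotary step, $B'$ misses $F_0,\dots,F_3$ and meets each arm in a full facet. In both modes, the label of $F_a$ acquires the agent of $A_a$ as its outer agent, and the remaining labels keep their outer agents. In a splitting step, the two new chambers are disjoint. Each has the slab on one facet and keeps its other outer agents. This proves the property.

It remains to list the contacts created in each step. In both modes, $A_a$ meets $A_{a-1}$ and $A_{a+1}$ but not $A_{a+2}$. It meets $F_a$ and $F_{a+1}$, misses $F_{a+2}$ and $F_{a+3}$, and meets the other $2d-4$ facets. In splitting and final steps, the slabs and facets met by a given slab are determined by its order along lane 1. Hence all contacts are independent of the layout.

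A module replaces every outer agent. A neighbor of an agent therefore belongs to its own group, to the group of one of the two child nodes, or to the outer agents of the chamber in which it was placed. There are at most $3(4d-2)+2d\le14d$ of these. For $d=2$, every contact listed above is a segment of positive length, so $\mathcal G_N$ is planar. ∎

**Lemma 2.** *Fix a step, its mode, and an integrable function $\rho\ge0$ on its chamber $B$. Prescribe positive workloads for the parts, with sum $\int_B\rho$. Then some position of the walls realizes them.*

*Proof.* For parallel walls this is the intermediate value theorem. Consider a rotary step. By reflection, we may assume that it is forward. Let $\mu_a(\mathbf t)$ be the workload of $A_a$, and let $\beta_a$ be its prescribed value. The function $\mu_a$ is continuous, depends only on $t_a$ and $t_{a-1}$, and is nonincreasing in $t_{a-1}$.

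Consider the vectors $\mathbf t\ge0$ for which opposite walls do not cross and $\mu_a(\mathbf t)\le\beta_a$ for all $a$. They form a compact set containing $0$. On this set the inner box has positive workload, so opposite walls are strictly separated.

Choose a maximizer of $\sum_at_a$. If $\mu_a<\beta_a$ for some $a$, a small increase of $t_a$ preserves all constraints, which is a contradiction. Thus every arm has its prescribed workload, and so does the inner box. All parts have positive workload, and hence nonempty interior. ∎

The next estimate does not involve the density.

**Lemma 3.** *Every well-cut layout satisfies*
$$R_r\le CD^rN^{-r/d}\quad(0<r<d),\qquad R_d\le CD^d\,\frac{(\log N)^d}{N}.\tag{2}$$

*Proof.* For a box with sides $a_1\ge\dots\ge a_d$, put $g_k=(a_1\cdots a_k)^{1/k}$ for $k\le d$, and $g_{d+1}=0$. These quantities are monotone under inclusion.

Suppose that a side $a_l\ge a_1/2$ is replaced by $\theta a_l$, where $0<\theta<1$. We claim that the new values satisfy
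$$g_k'\le\max\{\theta^{1/k}g_k,\;2g_{k+1}\}.\tag{3}$$
For $k=d$ this is an equality. Let $k<d$. If $l>k$, then $g_k'\le a_1\le2a_{k+1}\le2g_{k+1}$. If $l\le k$, the product of the $k$ longest new sides is either $\theta g_k^k$ or $g_{k+1}^{k+1}/a_l$. The latter is at most $2g_{k+1}^k$, because $g_{k+1}\le a_1\le2a_l$. This proves (3).

The two children of a node lie in the two pieces obtained by cutting the node along the midplane of its splitting slab. Let $X_{k,j}$ be the sum of $g_k^r$ over the nodes of depth $j$. We have
$$\theta^{r/k}+(1-\theta)^{r/k}\le\lambda_k:=\max\{1,2^{1-r/k}\}.$$
Therefore (3) gives
$$X_{k,j+1}\le\lambda_kX_{k,j}+2^{r+1}X_{k+1,j},\qquad X_{k,0}\le D^r .$$

If $r<d$, then $\lambda_d>1$ and $\lambda_k<\lambda_d$ for $k<d$. Downward induction on $k$ yields $X_{k,j}\le CD^r\lambda_d^{\,j}$. If $r=d$, all $\lambda_k$ equal 1, and the same induction yields $X_{k,j}\le CD^d(j+1)^{d-k}$.

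A node has at most $4d-2$ subregions in its group, each of diameter at most $\sqrt d\,g_1$. Hence
$$\sum_i\delta_i^r\le C\sum_{j\le\log_2N}X_{1,j},$$
which gives (2). ∎

**Theorem 1.** *For every density on $\Omega$ and all shares $\alpha_i>0$ with $\sum_i\alpha_i=1$, there is a well-cut layout with $m_i=\alpha_i$ for all $i$. Its subregions are boxes, its contact graph is exactly $\mathcal G_N$, and it satisfies (2).*

*Proof.* Proceed from the root downward. At each module, take the direction of a longest side as the cut axis. In each step, use Lemma 2 to give every part the total share of the agents assigned to it. Then apply Lemmas 1 and 3. ∎

**Corollary 1.** *With equal shares and each agent in its subregion, the partition of Theorem 1 has $J_r\le CD^rN^{-r/d}$ for every density and every $0<r<d$. This order is optimal.*

*Proof.* Combine $J_r\le R_r$ with (2) and (1). ∎

This covers the mean travel distance in the plane and the quadratic cost in every dimension $d\ge3$. The planar quadratic cost of [5] is the critical case $r=d$, which is treated next.

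**Corollary 2.** *Suppose that $\rho>0$, $\sup\rho\le\Lambda\inf\rho$, and each agent lies in its subregion. Let $C$ depend on $d$, $\Lambda$ and $\Omega$. The partitions of Theorem 1 have the following properties.*

*(i) With equal shares, $J_d\le R_d\le CN^{-1}\log N$.*

*(ii) For $0<\varepsilon\le1$ there are shares, independent of $\rho$, such that $\max_im_i\le(1+\varepsilon)/N$, at least $(1-\varepsilon)N$ agents have the same workload, and $J_d\le CN^{-1}\log(2/\varepsilon)$.*

*Proof.* Let $\beta$ be the largest share. Assume for now that every node with $n$ agents has workload at least $n\beta/2$. We claim that every node $B$ then satisfies
$$(\operatorname{diam}B)^d\le C\operatorname{vol}B.\tag{4}$$

A child of a node with $n$ agents contains at least $n/(4d)$ agents. Its volume, and hence each of its sides, is therefore at least the fraction $\gamma=1/(8d\Lambda)$ of that of its parent. The arms of the module occupy at most the fraction $8d\Lambda/n$ of the parent's volume. So in passing to a child, a side that is not along the cut axis is multiplied by at least
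$$\eta(n)=\max\{\gamma,\,1-8d\Lambda/n\}.$$
Along a branch, $n$ is at least halved at each level. The product of the factors $\eta(n)$ is thus at least some $\eta_*>0$ depending only on $d$ and $\Lambda$.

Fix a node $B$ and an axis. If no ancestor used this cut axis, the corresponding side of $B$ is at least $\eta_*$ times the shortest side of $\Omega$. Otherwise it is at least $\eta_*\gamma/2$ times the longest side of the last such ancestor. Either bound is at least a constant times the longest side of $B$, which proves (4).

For equal shares the assumption holds. Nodes of the same depth are disjoint, so summing (4) over all depths proves (i).

For (ii), put $n_0=16d/\varepsilon$. Call an agent *light* if it belongs to the group of a node with more than $n_0$ agents. Give light agents the share $\beta/N$ and all others the share $\beta$, with $\beta$ fixed by normalization.

A node with $n$ agents contains fewer than $2n/n_0$ nodes with more than $n_0$ agents. It therefore contains at most $8dn/n_0=\varepsilon n/2$ light agents. This verifies the assumption and gives $\beta\le(1+\varepsilon)/N$.

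The light agents contribute at most $C\beta$ to $J_d$. A point of $\Omega$ lies in at most $1+\log_2n_0$ nodes with at most $n_0$ agents. By (4), the other agents contribute at most $C\beta(1+\log_2n_0)$. ∎

### B. Design of Coverage Controller

In this subsection $\rho$ is continuous and positive. As in [5], each agent senses the density in its own subregion. For a part $P$, let $m(P)$ be its workload, let $\alpha(P)$ be the total share of its agents, and put $e(P)=m(P)-\alpha(P)$. If the facets $F$ of $P$ move outward with speeds $v_F$, then $\dot m(P)=\sum_Fv_F\int_F\rho$.

**Wall dynamics.** Fix $\kappa>0$. Given the speeds of the facets of its chamber, each step chooses the speeds of its walls so that
$$\sum_Fv_F\int_F\rho=-\kappa\,e(P)\qquad\text{for each of its parts }P.\tag{5}$$

These equations have a unique solution. One of them is redundant, since their sum is the equation for the chamber itself. For parallel walls, the remaining system is triangular with nonzero diagonal. For a forward rotary step with inward wall speeds $w_a$, the equations of the arms read
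$$I_aw_a-I_a'w_{a-1}=\text{known terms},\qquad a=0,1,2,3.$$
Here $I_a$ is the integral of $\rho$ over the face of $A_a$ in $H_a$, and $I_a'$ is the integral over its end face in $H_{a-1}$. That end face is a proper part of the face of $A_{a-1}$, so $I_a'<I_{a-1}$. The determinant $\prod_aI_a-\prod_aI_a'$ is therefore positive. The backward mode is symmetric.

Every integral in (5) is taken over part of the boundary of a subregion of the step or of one of its outer agents. The errors $e(P)$ are summed up the tree, and the speeds are passed down. One evaluation thus takes $O(\log N)$ hops along $\mathcal G_N$. We model these passes as instantaneous.

**Switching rule.** Initially every module cuts a longest side. When the side along a cut axis falls to half the longest side of its node, that node and its descendants are laid out again. The new layout uses longest sides as cut axes and arbitrary wall positions. If several nodes on one branch trigger together, the highest one acts.

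**Agent dynamics.** With $\mathbf c_i$ the centroid of $\Omega_i$, the agents use the law of [1], [5]:
$$\dot{\mathbf p}_i=-\kappa_p(\mathbf p_i-\mathbf c_i),\qquad\kappa_p>0.$$

**Theorem 2.** *Let $\rho$ be continuous and positive. For any initial wall and agent positions, the closed-loop system is defined for all $t\ge0$ and switches finitely often. At all times the contact graph is $\mathcal G_N$ and (2) holds. After the last switching time $T$,*
$$m_i(t)-\alpha_i=e^{-\kappa(t-T)}\bigl(m_i(T)-\alpha_i\bigr).$$
*The layout converges, and each agent converges to the centroid of its limiting subregion.*

*Proof.* The workload of a part does not depend on how that part is subdivided. Hence the walls at depths at most $j$ form a closed system, and we construct the solution by induction on $j$. The inductive claim is that these walls exist for all time, are reset finitely often, have finite total variation, and keep the sides of all their parts bounded below.

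Assume the claim for smaller depths. The sides of the nodes of depth $j$ are then bounded below, have finite total variation, and jump finitely often. This is also true for $j=0$, where the only node is $\Omega$. Before such a node triggers, the ratio of its cut side to its longest side must fall from $1$ to $1/2$. It can therefore trigger only finitely often.

Between resets, (5) is an ordinary differential equation with continuous right-hand side, and it gives $\dot e(P)=-\kappa e(P)$. Thus $m(P)$ stays between its starting value and $\alpha(P)$. Since $\rho$ is bounded, the volume of each part is bounded below, and so are its sides. The walls remain in a compact set of admissible positions, so the solution continues.

On this compact set, the linear systems (5) have bounded inverses. The wall speeds are therefore $O(e^{-\kappa t})$, and the total variation is finite. This completes the induction.

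The switching rule keeps the layout well cut, so Lemmas 1 and 3 apply at all times. The formula for $m_i$ is (5) with $P=\Omega_i$. Finite variation implies that the walls converge. Hence $\mathbf c_i$ converges, and the stable linear equation for $\mathbf p_i$ has the same limit. ∎

With the corresponding shares, the limiting configuration satisfies Corollary 1 and Corollary 2.

### C. Limits of Fixed Neighbor Graphs

Let $\Omega=[0,1]^d$, and consider equal workloads. Say that a graph $\mathcal G$ on $N$ vertices has *budget $E$ at exponent $r$* if every continuous positive density has an equal-workload partition with contact graph $\mathcal G$ and $\sum_i\delta_i^r\le E$. The bound $R_r=O(N^{-r/d})$ corresponds to $E=O(N^{1-r/d})$.

Concentrated densities force the graph to have small separators at every scale.

**Lemma 4.** *Let $\mathcal G$ have budget $E$ at exponent $r$, and let $h=2^{-j}$ with $j\ge1$. There is a vertex set $S_h$ with $|S_h|\le(4/h)^rE$ such that every component of $\mathcal G-S_h$ has at most $Nh^d+1$ vertices.*

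*Proof.* Consider the balls of radius $h/8$ about the centers of the dyadic cubes of side $h$. Choose a continuous positive density that gives each ball workload at most $h^d$ and gives their common complement workload less than $1/N$. Take a partition within the budget, and put $S_h=\{i:\delta_i\ge h/4\}$. The bound on $|S_h|$ follows.

Every subregion meets one of the balls. If $i\notin S_h$, then $\Omega_i$ lies in the concentric ball of radius $3h/8$. These larger balls are disjoint, so each component of $\mathcal G-S_h$ lies in one of them. Its total workload is at most $h^d+1/N$. ∎

The uniform density then forces the same separators to be physically large.

**Theorem 3.** *Let $\mathcal G$ have budget $E$ at exponent $d$. Suppose either that the partition for $\rho\equiv1$ has convex subregions, or that $\mathcal G$ has degree at most $\Delta$. Then*
$$E\ge c\,(\log N)^{1-1/d},$$
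*where $c>0$ depends only on $d$ and, in the second case, on $\Delta$.*

*Proof.* Let $\Omega_i$ and $\delta_i$ refer to the partition for $\rho\equiv1$. Since $\delta_i^d\ge\operatorname{vol}\Omega_i=1/N$, we have $E\ge1$. We may assume that $N$ is large and that $E\le\log N$. Fix $h=2^{-j}$ with
$$N^{-1/(2d)}\le h\le\frac1{8d}.\tag{6}$$

*Step 1: a separator.* In the convex case, put $S=S_h$ and $Z=\emptyset$. In the bounded-degree case, put $Z=S_h\cup\{i:\delta_i>h\}$, and let $S$ consist of the vertices outside $Z$ that have a neighbor in $Z$. In that case $\delta_i\le h$ for all $i\in S$. In both cases,
$$|S|+|Z|\le C_1Eh^{-d},$$
where $C_1\ge1$ depends only on $d$ and $\Delta$.

Each component of $\mathcal G-S$ is either contained in $Z$ or disjoint from $Z$. Call the latter components *good*. By Lemma 4, a good component has at most $2Nh^d$ vertices.

*Step 2: the separator is large.* We claim that
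$$\sum_{i\in S}\delta_i^{d-1}\ge\frac1{8dh}.\tag{7}$$
Suppose not. For $i\in S$, let $K_i$ be the convex hull of $\Omega_i$. For each good component $\Gamma$, put
$$P_\Gamma=\bigcup_{i\in\Gamma}\Omega_i\;\setminus\;\bigcup_{i\in S}K_i .$$

By (6) and $E\le\log N$, the subregions indexed by $S\cup Z$ have total volume at most $1/4$. In the convex case $K_i=\Omega_i$. In the other case the hulls have total volume at most $h\sum_{i\in S}\delta_i^{d-1}\le1/4$. Hence
$$\sum_\Gamma\operatorname{vol}P_\Gamma\ge\tfrac12,\qquad\operatorname{vol}P_\Gamma\le2h^d .$$

Let $\pi_k$ be the projection along the $k$-th axis, and let $|\cdot|$ denote $(d-1)$-dimensional volume. The Loomis–Whitney inequality [11] states that $(\operatorname{vol}P)^{d-1}\le\prod_k|\pi_kP|$. Consequently,
$$\sum_k\sum_\Gamma|\pi_kP_\Gamma|\ge\sum_\Gamma(\operatorname{vol}P_\Gamma)^{1-1/d}\ge\frac1{4h}.\tag{8}$$

Now consider an axis-parallel segment crossing $\Omega$. If it meets $n$ of the convex sets $K_i$, removing them leaves at most $n+1$ intervals. Each interval is connected and is covered by finitely many closed subregions with indices outside $S$. The subregions it meets therefore belong to one component of $\mathcal G-S$. Thus the segment meets at most $n+1$ of the sets $P_\Gamma$. Integrating over the segments in direction $k$ gives
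$$\sum_\Gamma|\pi_kP_\Gamma|\le1+\sum_{i\in S}|\pi_kK_i|\le1+\sum_{i\in S}\delta_i^{d-1}.$$
The left side of (8) is then less than $d+1/(8h)\le1/(4h)$. This contradiction proves (7).

*Step 3: summation over scales.* Arrange the numbers $\delta_i^{d-1}$ as $b_1\ge b_2\ge\cdots$, and continue the sequence with zeros. Put $p=d/(d-1)$ and $n_j=\lceil C_1E\rceil2^{jd}$. By (7), the first $n_j$ terms sum to at least $2^j/(8d)$. Therefore
$$\sum_{n_j\le n<2n_j}\Bigl(\frac{b_1+\dots+b_n}{n}\Bigr)^p\ge n_j\Bigl(\frac{2^j}{16\,d\,n_j}\Bigr)^p\ge cE^{-1/(d-1)} .$$
These ranges of $n$ are disjoint, and at least $c\log N$ values of $j$ satisfy (6). Hardy's inequality [12] bounds the sum over all $n\ge1$ by
$$\Bigl(\frac p{p-1}\Bigr)^p\sum_nb_n^p\le d^pE.$$
Hence $E^{d/(d-1)}\ge c\log N$. ∎

No such loss occurs for unrestricted partitions. Take a measure-preserving Hilbert curve, which is $1/d$-Hölder, and cut its parameter interval into $N$ pieces of equal workload. Their images satisfy $\sum_i\delta_i^d\le C$ for every density.

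**Corollary 3.** *Consider equal-workload partitions of $[0,1]^d$ whose contact graph depends only on $N$.*

*(i) With convex subregions, or with uniformly bounded degree, the bound $R_r=O(N^{-r/d})$ can hold uniformly over all continuous positive densities if and only if $r<d$.*

*(ii) If $N=n^d$ and the graph contains the $n\times\dots\times n$ lattice as a spanning subgraph, this uniform bound fails for every $r>1$, whatever the shapes of the subregions.*

*Proof.* In (i), sufficiency is Theorem 1. For $r\ge d$ we have $R_d\le R_r^{d/r}$. The bound would thus give a bounded budget at exponent $d$, contrary to Theorem 3.

For (ii), apply Lemma 4 with $h=1/2$. Deleting at most $8^rE$ vertices leaves components with at most $N/2$ vertices. By the isoperimetric inequality for the lattice [13], this requires at least $cN^{1-1/d}$ vertices. Hence $E\ge cN^{1-1/d}$, which is of larger order than $N^{1-r/d}$. ∎

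## IV. Numerical Example

The smallest planar layout with a module has $N=7$ and can be computed in closed form. In the diagram below, the digits mark the arms, `w` marks the splitting slab, and `a` and `b` mark the two remaining subregions. The facets $F_0,\dots,F_3$ are the right, top, left and bottom sides.

```
    forward          backward
   1 1 1 1 0        1 0 0 0 0
   2 a w b 0        1 b b b 3
   2 a w b 0        1 w w w 3
   2 a w b 0        1 a a a 3
   2 3 3 3 3        2 2 2 2 3
```

Both layouts have the same fourteen contacts. The arms form a cycle, `a` meets $1,2,3$, `b` meets $3,0,1$, and `w` meets $1,3$, `a` and `b`.

For the uniform density on the unit square, equal workloads give $t_a(1-t_a)=1/7$. Thus $t_a\approx0.173$, and the inner square has side $\sqrt{3/7}$.

Stretch the square to $[0,2]\times[0,1]$. The three inner subregions then have squared diameter $13/21$ in the forward mode and $37/21$ in the backward mode. For $[0,1]\times[0,2]$, these values are exchanged. The module can select the better cut without any agent changing its neighbors.

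## V. Conclusion

Fixed neighbors are compatible with convex subregions, exact workloads and optimal-order coverage for every density when $r<d$. For the range index, this condition on $r$ is also necessary. Replacing the single ring by nested rotary steps achieves the bound with bounded degree, whereas a regular lattice cannot achieve it for $r>1$.

Three questions are not settled here. At $r=d$, the worst-case loss in the range index lies between the orders $(\log N)^{1-1/d}$ and $(\log N)^d$. Theorem 3 concerns $R_d$, so it does not decide whether the logarithm in Corollary 2(i) is necessary for $J_d$ under exact balance. Finally, Theorem 2 gives no bound on the last switching time and does not treat communication delays.

## References

[1] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, vol. 20, 2004.

[2] M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, "Distributed algorithms for environment partitioning in mobile robotic networks," *IEEE Trans. Autom. Control*, vol. 56, 2011.

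[3] J. Cortés, "Coverage optimization and spatial load balancing by robotic sensor networks," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] J. Chevallier, "Uniform decomposition of probability measures: quantization, clustering and rate of convergence," *J. Appl. Probab.*, vol. 55, 2018.

[5] C. Zhai and Y. Li, "Distributed rotary coverage control of multi-agent systems in uncertain environments," arXiv:2512.17174, 2025.

[6] D. Eppstein, E. Mumford, B. Speckmann, and K. Verbeek, "Area-universal and constrained rectangular layouts," *SIAM J. Comput.*, vol. 41, 2012.

[7] S. Felsner, "Exploiting air-pressure to map floorplans on point sets," *J. Graph Algorithms Appl.*, vol. 18, 2014.

[8] W. Evans, S. Felsner, M. Kaufmann, S. Kobourov, D. Mondal, R. Nishat, and K. Verbeek, "Table cartogram," *Comput. Geom.*, vol. 68, 2018.

[9] É. Fusy, "Transversal structures on triangulations: a combinatorial study and straight-line drawings," *Discrete Math.*, vol. 309, 2009.

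[10] M. Dickerson, C. Duncan, and M. Goodrich, "K-D trees are better when cut on the longest side," in *Proc. European Symposium on Algorithms*, 2000.

[11] L. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.

[12] G. Hardy, J. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952, Theorem 326.

[13] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, 1991.
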